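# A short proof of the minimax bias theorem for scale under a monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Martin and Zamar (1993) concerns M-estimates of scale with general location on an ε-contamination neighborhood of a symmetric unimodal law. It asserts that an S-estimate whose score function is a single jump minimizes the maximum asymptotic bias. We give a short, self-contained proof for every ε in (0, 1/2) and every generalized bias function. The proof uses two conditions that appear elsewhere in their paper but not in the printed statement: the nominal density is positive with monotone likelihood ratio in scale, and the location functional is not moved by contamination at the center of the model. Counterexamples show that the theorem is false if either condition is dropped. When only the first is dropped, a score function with at most two jumps is minimax.

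## 1. Introduction

The bias robustness of an estimate is measured by how far its limiting value can be moved when a fraction of the data is arbitrary. Huber (1964) found that, for location, the median is the best equivariant estimate in this sense. Minimax bias estimates were later obtained for regression by Martin, Yohai and Zamar (1989) and for the scale of a positive variable by Martin and Zamar (1989).

Martin and Zamar (1993), referred to below as MZ, treated scale when the location is unknown. Their model is as follows.

ASSUMPTION 0. The nominal distribution $F_0$ has an even density $f_0$ that is nonincreasing on $(0,\infty)$.

For a fixed $0<\varepsilon<1/2$, the distribution of the data lies in

$$\mathscr F_\varepsilon=\{(1-\varepsilon)F_0+\varepsilon H:\ H\text{ a distribution on }\mathbb R\}. \tag{1}$$

All estimates considered are equivariant, so the true location and scale have been set to 0 and 1.

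The main result of MZ, their Theorem 5, says that an S-estimate based on a jump function is minimax among M-estimates of scale with general location. Such an estimate is the normalized length of the shortest interval holding a given fraction of the distribution. The published proof first evaluates the extreme values of a general S-estimate and compares them with those of other M-estimates. It then takes the whole optimization over score functions from Martin and Zamar (1989). We know of no other proof.

The proof in this paper evaluates no bias and imports no optimality theorem. It asks only whether an estimate can stay in a given interval $[l,u]$. The answer is a pair of inequalities, linear in the score function, and the sign of one integral shows that a jump function inherits both.

The statement needs a correction. As printed, it imposes only Assumption 0 on $F_0$, and in that form it is false (Theorem 2). We use the following condition, which is slightly weaker than condition (a) of Theorem 3 in MZ.

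ASSUMPTION LR. The density $f_0$ is positive, and $f_0(sx)/f_0(x)$ is nondecreasing in $x>0$ for each $0<s<1$.

The normal, double exponential and Student densities satisfy it. We also keep the centering condition on the location functional from Theorem 4 of MZ, on which their proof rests. It too cannot be dropped.

Section 2 defines the estimates, and Section 3 gives the two inequalities. Section 4 states the minimax theorem and compares the two proofs. Section 5 contains the counterexamples and describes what remains true without Assumption LR. Proofs are collected in Section 6, where the first two make up the entire proof of the minimax theorem.

The estimate based on the shortest half, the Shorth, is studied by Rousseeuw and Leroy (1988) and Grübel (1988). Croux and Haesbroeck (2001) give bias curves for related estimates, and Adrover and Ruiz (2025) give references to later work on maximum bias.

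## 2. Scale M-estimates with general location

Throughout, $X$ has distribution $F_0$, and $E_F$ denotes expectation when $Y$ has distribution $F$. A *score function* is a function $\chi$ satisfying the following.

ASSUMPTION 1. The function $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$.

Put $g(s)=E\chi(X/s)$ and $b=g(1)$. The scale of $F$ about the point $t$ is

$$S(F,t)=\sup\{s>0:\ E_F\chi[(Y-t)/s]>b\}, \tag{2}$$

with $\sup\emptyset=0$. The expectation in (2) is nonincreasing in $s$. The values 0 and 1 in Assumption 1 are only a normalization, since an increasing affine change of $\chi$ does not affect (2).

An *M-estimate of scale with general location* has the form $S(F)=S(F,T(F))$, where $T$ is equivariant under the maps $x\mapsto sx+t$, $s>0$. The centering condition is

$$T(F_*)=0,\qquad\text{where } F_*=(1-\varepsilon)F_0+\varepsilon\delta_0. \tag{3}$$

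It holds automatically if $T$ is also equivariant under $x\mapsto-x$.

The *S-estimate* [Rousseeuw and Yohai (1984)] is $S_\chi(F)=\inf_tS(F,t)$. Let $\mathscr M$ consist of the M-estimates satisfying (3) and the S-estimates, for all score functions. MZ further require that $\chi$ have finitely many jumps and that $\varepsilon<b<1-\varepsilon$. We impose neither restriction on the competing estimates.

*Jump functions.* For $a>0$ let $\chi_a(x)=1\{|x|>a\}$, and write $S_a$ for its S-estimate. With

$$G(r)=P(|X|>r),$$

this score has $g(s)=G(sa)$ and $b=G(a)$. Thus $2aS_a(F)$ is the length of the shortest closed interval of $F$-mass at least $1-G(a)$. The Shorth is the case $G(a)=1/2$.

The optimal S-estimates found below can themselves be written as $S(F,T(F))$ with $T$ satisfying (3); see the remark in Section 6.

## 3. Maximum generalized bias

Let $L$ be a continuous loss on $(0,\infty)$, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Suppose that $L(1)=0$ and that $L$ tends to infinity at both ends, and set $L(0)=L(\infty)=\infty$. The two branches of $L$ are the functions $L_1$ and $L_2$ of MZ. The maximum generalized bias of $S$ is

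$$\overline B(S)=\sup_{F\in\mathscr F_\varepsilon}L[S(F)].$$

The letters $l$ and $u$ always denote numbers with $0<l\le1\le u<\infty$. We say that $S$ *stays in* $[l,u]$ if $l\le S(F)\le u$ for every $F\in\mathscr F_\varepsilon$. In that case

$$\overline B(S)\le\max\{L(l),L(u)\}. \tag{4}$$

If $\overline B(S)<\infty$, there is a smallest such interval, and for it (4) is an equality.

LEMMA 1. *Let Assumptions 0 and 1 hold. If some estimate in $\mathscr M$ with score $\chi$ stays in $[l,u]$, then*

$$(1-\varepsilon)g(u)+\varepsilon\ \le\ b\ \le\ (1-\varepsilon)g(l). \tag{5}$$

*Conversely, (5) implies that $S_\chi$ stays in $[l,u]$.*

For the jump function $\chi_a$, condition (5) reads

$$(1-\varepsilon)G(ua)+\varepsilon\ \le\ G(a)\ \le\ (1-\varepsilon)G(la). \tag{6}$$

## 4. Minimax S-estimates

The following is Theorem 5 of MZ with its hypotheses completed.

THEOREM 1. *Let Assumptions 0 and LR hold. For every $0<\varepsilon<1/2$ and every loss $L$ as in Section 3, there is an $a^*$ with $\varepsilon<G(a^*)<1-\varepsilon$ such that*

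$$\overline B(S_{a^*})\le\overline B(S)\qquad\text{for all }S\in\mathscr M.$$

*Relation to the earlier proof.* The tools are classical. Comparing $\chi$ with the jump function that has the same $b$ is the argument of Neyman and Pearson (1933). MZ use it in their Lemma 4, partly by reference to Martin and Zamar (1989). The distribution $F_*$ and the lower bound obtained by discarding the contamination come from the proof of Theorem 4 in MZ. Inequality (7) below is the one-dimensional case of Anderson (1955), and contamination by a dilated copy of the model goes back to Tukey (1960).

The simplification comes from three changes.

1. Working with (5) removes the need to invert $g$ or to compute the extreme values of any estimate. One identity then handles outliers and inliers together.
2. A dilated copy of $F_0$ replaces the point mass at infinity. The resulting bound holds for all locations $t$ at once, so the behavior of $T$ under distant contamination need not be examined.
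3. The optimum is found by minimizing a continuous function on a compact set. No continuity or limiting behavior of the bias as a function of $a$ has to be established.

## 5. One jump versus two jumps

Neither Assumption LR nor condition (3) can simply be deleted from Theorem 1. The scores in both examples below satisfy all the requirements of MZ.

THEOREM 2. (a) *Let $\varepsilon=1/5$, $L(s)=|\log s|$ and*

$$f_0(x)=\begin{cases}1/36,&|x|\le9,\\ 1/288,&9<|x|\le81,\\ 0,&|x|>81.\end{cases}$$

*Then Assumption 0 holds, the score $\chi=(\chi_6+\chi_{54})/2$ has $b=41/96$, and*

$$\overline B(S_\chi)\le\log(3/2)<\overline B(S_a)\qquad\text{for all }a>0.$$

*These inequalities also hold for an even density that is positive and strictly decreasing on $(0,\infty)$.*

(b) *For every $F_0$ satisfying Assumption 0 and every $0<\varepsilon<1/2$, there are a loss $L$ and an equivariant $T$ violating (3) for which $S(F,T(F))$, with the score of the Shorth, has smaller maximum bias than every member of $\mathscr M$.*

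Part (a) uses two jumps, and more are never needed. One jump is still enough if a constant factor is allowed, at the possible cost of Fisher consistency.

THEOREM 3. *Let Assumption 0 hold, and fix $\varepsilon$ and $L$.*

(a) *There is a score $\chi=\lambda\chi_a+(1-\lambda)\chi_{a'}$, $0\le\lambda\le1$, whose S-estimate minimizes $\overline B$ over $\mathscr M$. It has $\varepsilon\le b<1-\varepsilon$, and $b>\varepsilon$ if $f_0$ is positive.*

(b) *There are $a,c>0$ such that $\overline B(cS_a)\le\overline B(S)$ for all $S\in\mathscr M$.*

## 6. Proofs of the lemma and theorems

PROOF OF LEMMA 1. By Assumption 0, $G$ is convex, and among intervals of a given length the one centered at 0 has the largest $F_0$-mass. For $0<v<1$, the set $\{\chi\le v\}$ is a bounded interval with endpoints $\pm r(v)$. Since $\chi=\int_0^11\{\chi>v\}\,dv$,

$$E\chi\Big(\frac{X-t}{s}\Big)=\int_0^1P\{|X-t|>s\,r(v)\}\,dv\ \ge\ \int_0^1G(s\,r(v))\,dv=g(s). \tag{7}$$

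The last equality also shows that $g$ is convex and continuous, with $g(0+)=1$.

Suppose that $S\in\mathscr M$ has score $\chi$ and stays in $[l,u]$. If $s<l$, then $s<S(F_*)\le S(F_*,0)$, so

$$b<E_{F_*}\chi(Y/s)=(1-\varepsilon)g(s).$$

Letting $s\uparrow l$ gives the right half of (5). If $s>u$, take the $F$ in (1) for which $H$ is the law of $nX$. Some $t$ has $S(F,t)<s$, so by (7)

$$b\ge E_F\chi[(Y-t)/s]\ge(1-\varepsilon)g(s)+\varepsilon g(s/n).$$

Letting $n\to\infty$ and then $s\downarrow u$ gives the left half.

Conversely, assume (5) and let $F\in\mathscr F_\varepsilon$. Then $E_F\chi(Y/u)\le(1-\varepsilon)g(u)+\varepsilon\le b$, so $S_\chi(F)\le S(F,0)\le u$. Also, (5) forces $g(l)>g(1)$, so convexity gives $g(s)>g(l)$ for $s<l$. For such $s$ and every $t$, (7) yields

$$E_F\chi[(Y-t)/s]\ge(1-\varepsilon)g(s)>b.$$

Hence $S_\chi(F)\ge l$. □

PROOF OF THEOREM 1. Let $K$ be the set of triples $(a,l,u)$ satisfying (6). It is nonempty: take $G(a)=1/2$, $l$ small and $u$ large. On $K$ we have $\varepsilon\le G(a)\le1-\varepsilon$, which confines $a$ to a compact subset of $(0,\infty)$. Any bound on $\max\{L(l),L(u)\}$ does the same for $l$ and $u$. Since $G$ and $L$ are continuous, $\max\{L(l),L(u)\}$ attains its minimum $m$ over $K$ at some $(a^*,l^*,u^*)$. By Lemma 1, $\overline B(S_{a^*})\le m$. Since $0<G<1$ on $(0,\infty)$, (6) gives $\varepsilon<G(a^*)<1-\varepsilon$.

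Now let $S\in\mathscr M$ have score $\chi$ and finite maximum bias, and let $[l,u]$ be the smallest interval in which it stays. By Lemma 1, (5) holds. In particular $0<b<1$, and we can choose $a>0$ with $G(a)=b$. The variable $X/s$ has density $sf_0(sx)$, and $\int(\chi-\chi_a)f_0=0$. Therefore

$$g(s)-G(sa)=s\int[\chi(x)-\chi_a(x)]\left[\frac{f_0(sx)}{f_0(x)}-\frac{f_0(sa)}{f_0(a)}\right]f_0(x)\,dx.$$

The first bracket is nonnegative for $|x|\le a$ and nonpositive for $|x|>a$. By Assumption LR, the second bracket has the opposite signs when $s\le1$. By the same assumption applied to $1/s$, it has the same signs when $s\ge1$. Thus

$$g(l)\le G(la)\qquad\text{and}\qquad g(u)\ge G(ua),$$

and (5) implies (6). Hence $(a,l,u)\in K$, and $\overline B(S)=\max\{L(l),L(u)\}\ge m$. □

REMARK. Let $\chi$ be a jump function or a mixture of two, with $0<b<1$. The sets $\{t:S(F,t)\le s\}$ are closed by Fatou's lemma and bounded because $b<1$. So $S(F,\cdot)$ has a nonempty compact set of minimizers. Let $T(F)$ be the minimizer nearest to the midpoint of the medians of $F$, taking the left one in a tie. Then $T$ is equivariant and $S_\chi(F)=S(F,T(F))$. At $F_*$, the point 0 is the median and, by (7), a minimizer. Hence (3) holds.

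The remaining proofs use the following notation. For given $l$ and $u$, and $0\le r\le\infty$, put

$$z(r)=\big(G(r)-(1-\varepsilon)G(ur)-\varepsilon,\ \ (1-\varepsilon)G(lr)-G(r)\big).$$

With inequalities read coordinatewise, (6) says that $z(a)\ge0$. By (7), condition (5) says that $\int_0^1z(r(v))\,dv\ge0$.

PROOF OF THEOREM 2. (a) Take $l=2/3$ and $u=3/2$. Here

$$\Gamma(r):=144\,G(r)=\max\{144-8r,\ 81-r,\ 0\},$$

and $720\,z=(D_1,D_2)$, where

$$D_1(r)=5\Gamma(r)-4\Gamma(3r/2)-144,\qquad D_2(r)=4\Gamma(2r/3)-5\Gamma(r).$$

We have $b=(96+27)/288=41/96$. The vectors $720\,z(6)=(48,-32)$ and $720\,z(54)=(-9,45)$ have a positive sum. By Lemma 1, $S_\chi$ stays in $[2/3,3/2]$.

For $a\le15/2$ we have $D_2(a)=56a/3-144\le-4$. At the points $15/2$, $9$, $54$, $81$, the function $D_1$ takes the values $-3$, $-54$, $-9$, $-144$. It is linear between these points and constant after the last, so $D_1(a)\le-3$ for $a\ge15/2$. Thus no $a$ satisfies (6). By Lemma 1, every $S_a$ takes a value outside $[2/3,3/2]$.

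Finally, replace $f_0$ by $0.999f_0+0.001\varphi$, where $\varphi$ is the standard normal density. This changes $G$ by at most $0.001$ and each $D_i$ by at most $1.296$, so all the signs used above persist.

(b) Let $S\in\mathscr M$ have finite maximum bias, with smallest interval $[l,u]$. Convexity of $g$ and $g(0+)=1$ give $g(l)-b\le1-l$, while (5) gives $g(l)-b\ge\varepsilon g(l)\ge\varepsilon^2$. Therefore

$$\overline B(S)\ge L(1-\varepsilon^2)\qquad\text{for all }S\in\mathscr M.$$

Now take the score $\chi_a$ with $G(a)=1/2$, and fix $l_0,u_0$ such that $(a,l_0,u_0)$ satisfies (6). The number $aS(F,t)$ is the lower median of $|Y-t|$. It is Lipschitz in $t$ and tends to infinity with $|t|$. Hence

$$T(F)=\max\{t:\ S(F,t)\le S_a(F)/l_0\}$$

is well defined and equivariant, and $S(F,T(F))=S_a(F)/l_0$. This estimate stays in $[1,u_0/l_0]$. The two branches of the loss can be chosen independently, so we may take $L(u_0/l_0)<L(1-\varepsilon^2)$. The estimate then has smaller maximum bias than every member of $\mathscr M$, and in particular $T$ violates (3). □

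PROOF OF THEOREM 3. (a) We use the theorem of Fenchel (1929) that every point in the convex hull of a compact connected subset of the plane is a convex combination of two points of that subset. The curve $z([0,\infty])$ is such a set, and its convex hull contains $\int_0^1z(r(v))\,dv$. By Lemma 1, whenever a member of $\mathscr M$ stays in $[l,u]$, there is therefore a point $(\lambda,a,a')$ of the compact space $[0,1]\times[0,\infty]^2$ with

$$\lambda z(a)+(1-\lambda)z(a')\ge0. \tag{8}$$

The function $z$ is jointly continuous in $(r,l,u)$, and (8) has solutions because (6) does. As in the proof of Theorem 1, $\max\{L(l),L(u)\}$ attains a minimum $m$ over all $(\lambda,a,a',l,u)$ satisfying (8). Then $\overline B\ge m$ on $\mathscr M$.

Fix a minimizer. Since $z(0)=(0,-\varepsilon)$ and $z(\infty)=(-\varepsilon,0)$, thresholds equal to 0 or $\infty$ cannot carry all the weight in (8). Deleting such a threshold and giving all the weight to the other preserves (8). So we may assume $0<a,a'<\infty$.

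Now (8) is condition (5) for $\chi=\lambda\chi_a+(1-\lambda)\chi_{a'}$, and Lemma 1 gives $\overline B(S_\chi)\le m$. The bounds on $b$ follow from (5), because $g(l)<1$, and $g(u)>0$ when $f_0$ is positive.

(b) Add the two coordinates of (8) at this minimizer. One of the two thresholds, say $r$, must satisfy

$$(1-\varepsilon)G(ur)+\varepsilon\le(1-\varepsilon)G(lr).$$

Choose a new $a>0$ with $G(a)=(1-\varepsilon)G(lr)$. Then $G(ur)<G(a)<G(lr)$, so $lr<a<ur$, and the triple $(a,lr/a,ur/a)$ satisfies (6). By Lemma 1, $(a/r)S_a$ stays in $[l,u]$, so its maximum bias is at most $m$. □
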